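# A Short Proof of the Quadratic Bound for Machine Minimization with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In machine minimization, each of $n$ jobs must run without interruption between its release date and its deadline, on as few identical machines as possible. Chuzhoy, Guha, Khanna and Naor gave a polynomial-time algorithm that uses $O(\mathtt{OPT}^2)$ machines, and deduced an $O(\sqrt{\log n/\log\log n})$-approximation. We give a short, self-contained proof of both results. Our algorithm is deterministic and uses at most $12\,\mathtt{OPT}^2+14\,\mathtt{OPT}$ machines. The main simplification is to describe a job's position only by its distance from a marked time in its window. A linear program assigns jobs to marked times, a threshold and a matching round the assignment, and one greedy rule places all the jobs.

## 1 Introduction

An instance of machine minimization is a set $J$ of $n$ jobs, where job $j$ has a release date $r_j$, a deadline $d_j$ and a processing time $0<p_j\le d_j-r_j$, all rational. A schedule chooses for each job a machine and an interval of length $p_j$ inside $[r_j,d_j)$, so that intervals on the same machine are disjoint. The least possible number of machines is denoted by $\mathtt{OPT}$. This is the *continuous* version of the problem. We do not treat the *discrete* version, in which each job comes with an arbitrary list of intervals.

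Randomized rounding [8] gives an $O(\log n/\log\log n)$-approximation, and does better when $\mathtt{OPT}$ is large. Chuzhoy, Guha, Khanna and Naor [2] showed how to use $O(\mathtt{OPT}^2)$ machines, and the two algorithms together have ratio $O(\sqrt{\log n/\log\log n})$. A later claim of a constant ratio was withdrawn [1]. Better guarantees are known with faster machines [4] and for restricted processing times [5]. Recently, Yaw [10] improved the general ratio to $O((\log n/\log\log n)^{1/3})$.

The proof in [2] discretizes the job intervals and fills a table of strengthened linear programs, each using the values of smaller ones. It then divides the jobs into five types, which are scheduled separately. Yaw replaces the table by left-to-right sweeps, while keeping the discretization and the strengthening constraints. In his paper, the quadratic bound follows from a general rounding lemma for fractional schedules [10, Lemma 3].

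**Results and Techniques:** We prove that every instance can be scheduled on $12\,\mathtt{OPT}^2+14\,\mathtt{OPT}$ machines in deterministic polynomial time, and we recover the approximation ratio of [2]. The contribution is a simpler proof; we do not reprove Yaw's better ratio.

Suppose that some jobs have windows containing a common time, which we call an *anchor*. Each job can slide towards the anchor. It is therefore enough to know its length and how far from the anchor it can be placed, regardless of whether it lies to the left, to the right or across the anchor. One family of inequalities in these two numbers determines the number of machines needed, up to a constant factor. Consequently, our linear program only assigns jobs to anchors. It has no variables for job intervals, so these need no discretization, and it has no strengthening constraints. The only outside tools in the proof of the quadratic bound are linear programming and bipartite matching.

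The remaining ingredients are borrowed. The plan of $\mathtt{OPT}$ levels with $O(\mathtt{OPT})$ machines each, and the lower-bound argument behind it, come from [2]. Finding the levels by sweeps is due to Yaw [10], whose work is the closest to ours. The matching step is that of Shmoys and Tardos [9]. The threshold and the greedy rule adapt the treatment of type 3 jobs in [2]. For the related case of a common release date, see also [3, 11].

**Organization:** Section 2 defines the linear program, and Section 3 gives the algorithm and its analysis. Section 4 shows that the bound also holds with the value of the relaxation of [2] in place of $\mathtt{OPT}$. The Appendix contains the standard algorithm for large $\mathtt{OPT}$, which is needed only for Corollary 1.

## 2 The Linear Programming Formulation

Scale and translate time so that all data are integers and the earliest release date is $0$. Rounding all start times down preserves feasibility. We may therefore view time as a sequence of *slots*, where the integer $q$ stands for $[q,q+1)$. The algorithm never enumerates the slots.

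The *window* of job $j$ is $W_j=\{r_j,\dots,d_j-1\}$, and an *interval of $j$* is a run of $p_j$ consecutive slots in $W_j$. As usual, a collection of intervals fits on $k$ machines if and only if no slot lies in more than $k$ of them. The *distance* of an interval $I$ from a slot $a$ is $\min_{q\in I}|q-a|$.

Let $P$ be a set of at most $n$ slots, called *anchors*, and let $S\subseteq J$ be a set of jobs whose windows each contain an anchor. For $a\in P$, let $N_a$ consist of the slots strictly between the previous anchor and the next one. If one of these does not exist, $N_a$ is unbounded on that side.

A pair $(j,a)\in S\times P$ is *eligible* if $a\in W_j$ and $N_a$ contains an interval of $j$. For such a pair, define

$$t_{ja}=1+\text{the largest distance from $a$ of an interval of $j$ inside $N_a$}.$$

The largest distance is attained by the leftmost or the rightmost such interval, so it is easy to compute. Since $W_j\cap N_a$ is a run of slots containing $a$, we can slide this interval towards $a$ one slot at a time. Hence:

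$$\text{for each } L=0,\dots,t_{ja}-1,\text{ job $j$ has an interval inside $N_a$ at distance exactly $L$ from $a$.}\tag{1}$$

For an integer $t\ge1$, define the *weight*

$$w_{ja}(t)=\begin{cases}\min(p_j,t)&\text{if } t_{ja}\le t,\\ 0&\text{otherwise.}\end{cases}$$

For an integer $k\ge 0$, the program $\mathrm{LP}(S,P,k)$ has a variable $x_{ja}\ge0$ for each eligible pair, and the constraints

$$\sum_{a}x_{ja}=1\qquad\forall j\in S,\tag{2}$$

$$\sum_{j}w_{ja}(t)\,x_{ja}\le 4kt\qquad\forall a\in P,\ t\in D_a,\tag{3}$$

where $D_a=\{t_{ja}:(j,a)\text{ is eligible}\}$. It has $O(n^2)$ variables and constraints. It is feasible when $S=\emptyset$. For $k=0$ this is the only feasible case, because $w_{ja}(t_{ja})>0$.

**Claim 1** *If $S$ has a schedule on $k$ machines in which no interval contains two anchors, then $\mathrm{LP}(S,P,k)$ is feasible.*

**Proof:** Let $I_j$ be the interval of job $j$ in the schedule, and let $a$ be an anchor in $W_j$ nearest to $I_j$. No other anchor lies in $I_j$ or between $I_j$ and $a$, so $I_j\subseteq N_a$. Set $x_{ja}=1$, and set the other variables of $j$ to $0$.

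Fix $a$ and $t$. If $x_{ja}=1$ and $t_{ja}\le t$, then $I_j$ has a slot at distance less than $t$ from $a$. It therefore has at least $\min(p_j,t)$ slots at distance less than $2t$ from $a$. There are fewer than $4t$ slots that close to $a$, and each is used by at most $k$ jobs. This gives (3). □

## 3 The Scheduling Procedure

For a set $S$ of jobs and a set $T$ of slots, let $S(T)$ be the jobs of $S$ whose windows lie in $T$. When $T=\{a+1,\dots,b\}$ we write $S(a,b]$.

We construct job sets $R_k$ and anchor sets $P_k$ such that the window of every job in $R_k$ contains an anchor of $P_k$. Begin with $R_0=J$ and $P_0=\{r_j:j\in J\}$. Run the following procedure for $k=0,1,2,\dots$ until $R_{k+1}$ is empty.

> PROCEDURE SWEEP$(k)$
>
> **Input:** The jobs $R_k$ and the anchors $P_k$.
>
> 1. Set $a:=-1$ and $P_{k+1}:=\emptyset$.
> 2. For each $b\in\{d_j-1:j\in R_k\}$, in increasing order: if $\mathrm{LP}(R_k(a,b],P_k,k)$ is infeasible, *reject* $(a,b]$, add $b$ to $P_{k+1}$, and set $a:=b$.
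> 3. Let $R_{k+1}$ be the jobs of $R_k$ whose windows contain a slot of $P_{k+1}$.

A *gap* of $P_{k+1}$ is a maximal run of slots avoiding $P_{k+1}$. The window of each job in $R_k\setminus R_{k+1}$ lies in a gap.

**Claim 2** *For every gap $G$ of $P_{k+1}$, the program $\mathrm{LP}(R_k(G),P_k,k)$ is feasible.*

**Proof:** We may assume that $R_k(G)\neq\emptyset$. Let $b$ be the last slot in any of its windows. When the sweep examined $b$, the set $R_k(a,b]$ was exactly $R_k(G)$. The program was feasible, since $b\notin P_{k+1}$. □

**Claim 3** *If sweep $k$ rejects $(a,b]$, then the jobs $J(a,b]$ need more than $k$ machines.*

**Proof:** We use induction on $k$. Rejection implies that $J(a,b]\ne\emptyset$, which settles the case $k=0$.

Let $k\ge1$, and suppose that $J(a,b]$ has a schedule on $k$ machines. By Claim 1 applied to $R_k(a,b]$, the interval of some job $j$ contains two anchors of $P_k$, and hence two consecutive ones $a'<b'$. Sweep $k-1$ rejected $(a',b']$, so the jobs $J(a',b']\subseteq J(a,b]$ need at least $k$ machines. Thus $k$ of them run in a common slot of $(a',b']$. Job $j$ also runs in this slot, and it is not one of them because $a'\in W_j$. So $k+1$ jobs run at once, a contradiction. □

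**Theorem 1** *From a feasible solution of $\mathrm{LP}(S,P,k)$, one can compute in deterministic polynomial time a schedule of $S$ on $24k+2$ machines.*

We postpone the proof to Section 3.1 and first derive the main results.

**Theorem 2** *There is a deterministic polynomial-time algorithm that schedules every instance on at most $12\,\mathtt{OPT}^2+14\,\mathtt{OPT}$ machines.*

**Proof:** By Claim 3, a sweep with $k=\mathtt{OPT}$ rejects nothing, and so leaves $R_{k+1}$ empty. Hence the last sweep has $k\le\mathtt{OPT}\le n$. Each sweep solves at most $n$ linear programs of polynomial size.

By Claim 2, $R_0\setminus R_1$ is empty. For $k\ge1$, Claim 2 and Theorem 1 schedule $R_k(G)$ on $24k+2$ machines for each gap $G$ of $P_{k+1}$. The gaps are disjoint, so the same machines serve all of $R_k\setminus R_{k+1}$. The total number of machines is at most

$$\sum_{k=1}^{\mathtt{OPT}}(24k+2)=12\,\mathtt{OPT}^2+14\,\mathtt{OPT}.\qquad\square$$

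**Corollary 1** *The continuous version of machine minimization has a deterministic polynomial-time $O(\sqrt{\log n/\log\log n})$-approximation.*

**Proof:** Assume that $n\ge16$, and put $\rho=\sqrt{\ln n/\ln\ln n}$. Theorem 3 in the Appendix, with $\lambda=\lceil\sqrt{\ln n}\,\rceil$, gives a schedule on $O(\rho^2+\rho\,\mathtt{OPT})$ machines. This is $O(\rho\,\mathtt{OPT})$ when $\mathtt{OPT}\ge\rho$. Otherwise, Theorem 2 gives $O(\rho\,\mathtt{OPT})$ machines. Output the better schedule. □

### 3.1 Proof of Theorem 1

Let $x$ be the given solution, and put $M=12k+1$. We first assign each job to an eligible anchor so that the set $S_a$ of jobs assigned to $a$ satisfies

$$\sum_{j\in S_a}w_{ja}(t)\le Mt\qquad\forall t\in D_a.\tag{4}$$

We then schedule $S_a$ inside $N_a$ on $M$ machines. Each slot lies in at most two of the sets $N_a$, so $2M=24k+2$ machines suffice overall.

#### 3.1.1 The Assignment

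Call a job $j$ *heavy* if $x_{ja}\ge1/3$ for some $a$, and assign it to one such anchor. Call the other jobs *light*.

An eligible pair $(j,a)$ is *inner* if $a$ is neither the first nor the last anchor in $W_j$. At most two pairs of a job are not inner. So the values $3x_{ja}$ on the inner pairs of a light job sum to at least $1$.

For an inner pair we have $N_a\subseteq W_j$. Suppose that $(i,a)$ and $(j,a)$ are inner and $p_i\ge p_j$. Every interval of $i$ inside $N_a$ then contains an interval of $j$, which is at least as far from $a$. Thus $t_{ia}\le t_{ja}$, and

$$w_{ia}(t)\ge w_{ja}(t)\qquad\text{for all } t.\tag{5}$$

For each anchor $a$, list the light jobs $j$ with $(j,a)$ inner in order of non-increasing $p_j$. Represent them, in this order, by consecutive segments of lengths $3x_{ja}$ on a line belonging to $a$. Cut the union of these segments into *pieces* of length $1$, the last possibly shorter. Join each job to the pieces that its segments overlap in positive length.

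The segments of any $s$ light jobs have total length at least $s$, so these jobs are joined to at least $s$ pieces. By Hall's theorem, the light jobs can be matched to distinct pieces. Compute such a matching, and assign each light job to the anchor of its piece.

To verify (4), fix $a$ and $t\in D_a$. The job matched to the first piece of $a$ has weight at most $t$. By (5), a job matched to a later piece has weight at most the average weight along the preceding piece, which has length $1$. So the light jobs of $S_a$ have total weight at most $t+\sum_{j\text{ light}}3x_{ja}w_{ja}(t)$. Each heavy job of $S_a$ has weight at most $3x_{ja}w_{ja}(t)$. By (3), the total is at most $t+12kt=Mt$.

#### 3.1.2 The Schedule

Fix an anchor $a$ and take $M$ empty machines. The *work* of a machine is the total processing time of the jobs it has received so far. Consider the jobs of $S_a$ in order of non-decreasing $t_{ja}$, and apply the following rule.

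> Give job $j$ to a machine whose work $L$ is less than $t_{ja}$. Run it on an interval inside $N_a$ at distance exactly $L$ from $a$.

Such a machine exists. Otherwise, put $t=t_{ja}$. Every machine has work at least $t$, so the numbers $\min(p_i,t)$ over its jobs $i$ sum to at least $t$. These numbers equal $w_{ia}(t)$, because earlier jobs have $t_{ia}\le t$. Summing over the machines and adding $w_{ja}(t)>0$ contradicts (4).

The interval exists by (1). All its slots have distance from $a$ in the range $[L,L+p_j)$. These ranges are disjoint for the jobs on one machine, so the jobs do not overlap. This proves Theorem 1. □

## 4 The Bound in Terms of the Recursive Relaxation

Theorem 2 of [2] is stated in terms of an integer $m(T)$, defined for each real time interval $T$ by a recursive linear program. Our proof gives that form as well.

A *fractional schedule* distributes one unit of mass over the possible intervals of each job. By the definition of $m$, the jobs with windows in $T$ have a fractional schedule with two properties:

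- The mass covering any time is at most $m(T)$.
- The mass of intervals containing any proper subinterval $T'$ of $T$ is at most $m(T)-m(T')$.

In particular, $m$ is monotone under inclusion, and $m(T)\ge1$ if $T$ contains a window.

We show by induction that $m([a+1,b+1])>k$ whenever sweep $k$ rejects $(a,b]$. The case $k=0$ is as before. For $k\ge1$, suppose that $m([a+1,b+1])\le k$. Take the corresponding fractional schedule and round its start times down. A rounded interval contains slot $q$ exactly when the original covered the times just before $q+1$, so every slot carries mass at most $k$.

If a rounded interval contains consecutive anchors $a'<b'$ of $P_k$, then the original contained the proper subinterval $T'=[a'+1,b'+1]$. By induction $m(T')\ge k$, so such intervals have no mass.

Now send each interval of $j$ to a nearest anchor in $W_j$, and let $x_{ja}$ be the mass sent to $a$. The counting in Claim 1, weighted by mass, shows that the rejected program is feasible. This is a contradiction.

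Hence, if $T$ contains all the windows, the last sweep has $k\le m(T)$. The algorithm therefore uses at most $12\,m(T)^2+14\,m(T)$ machines.

## A Scheduling When the Optimum Is Large

The following bound is standard. It combines the discretization of [2, Appendix A] with derandomized rounding [6, 7, 8]. We include a proof for completeness.

**Theorem 3** *For every integer $2\le\lambda\le n$, a schedule on at most $1+2(\ln n+\lambda\,\mathtt{OPT})/\ln\lambda$ machines can be found in deterministic polynomial time.*

**Proof:** Fill one machine greedily. Call an interval of an unscheduled job *available* if it lies after all intervals chosen so far. While there is an available interval, choose one that ends first. Let $Q$ be the set of last slots of the chosen intervals, so $|Q|\le n$.

Every interval $I$ of a leftover job meets $Q$. Indeed, the choice that made $I$ unavailable ended no earlier than the first slot of $I$, and no later than its last slot.

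For each leftover job, keep one interval for each possible intersection with $Q$. There are at most $n^2$ such intersections, and each corresponds to an explicit range of start times. By linear programming, find a distribution on the kept intervals of each job that minimizes the largest expected number of intervals containing a slot of $Q$. An optimal schedule shows that this number is at most $\mathtt{OPT}$.

Let the leftover jobs draw their intervals independently. Let $y_{jq}$ be the probability that the interval of $j$ contains $q$, and let $X_q$ be the number of drawn intervals containing $q$. Then

$$\mathbf{E}\sum_{q\in Q}\lambda^{X_q}=\sum_{q\in Q}\prod_j\bigl(1+(\lambda-1)y_{jq}\bigr)\le n\,e^{\lambda\,\mathtt{OPT}}.$$

The same product formula computes conditional expectations exactly. We can therefore fix the intervals one job at a time without increasing the expectation. At the end, $X_q\le(\ln n+\lambda\,\mathtt{OPT})/\ln\lambda$ for all $q\in Q$.

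Finally, a fixed interval that contains a slot $s\notin Q$ also contains the nearest slot of $Q$ on the left or on the right of $s$. So the leftover jobs fit on $2\max_q X_q$ machines. □
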